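\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\E}{{\rm E}}

\title{On the behavior of extreme spatial quantiles:\\
short proofs from the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatial quantiles $\mu_{\alpha,u}$ of a probability measure on $\R^d$ have an order $\alpha\in[0,1)$ and a direction $u$. Extending work of Girard and Stupfler, Paindaveine and Virta proved that these quantiles escape to infinity in direction $u$ as $\alpha\to1$, under a condition that allows for atoms, for infinite moments and for many measures carried by a line. We prove both parts of this result, in full generality, in a few lines each. Divergence comes from comparing the objective function at $\mu_{\alpha,u}$ and at $\mu_{\alpha,u}+u$, and the limiting direction from comparing it at $\mu_{\alpha,u}$ and at the origin. The tools are the triangle inequality, bounded convergence and the extraction of one subsequence. The argument also exhibits the exact condition under which the result holds. We include a short proof of the accompanying existence and uniqueness theorem.
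\end{abstract}

\section{Introduction}
\label{sec:intro}

Since $\R^d$ has no canonical order for $d>1$, there are many competing notions of multivariate quantile. The \emph{spatial}, or \emph{geometric}, quantiles of Chaudhuri \cite{Cha1996} start from the fact that univariate quantiles solve a convex minimization problem; see \cite{BreCha1988} and \cite{Kol1997} for the wider class of M-quantiles. Throughout, $\|\cdot\|$ is the Euclidean norm, $\Sph$ is the unit sphere of $\R^d$, and $Z$ is a random vector whose distribution is the probability measure $P$ under consideration.

\begin{definition}
For a probability measure $P$ on $\R^d$, $\alpha\in[0,1)$ and $u\in\Sph$, put
\[
O^P_{\alpha,u}(\mu):=M(\mu)-\alpha u'\mu,
\qquad\text{where}\quad
M(\mu):=\E\big[\|Z-\mu\|-\|Z\|\big].
\]
Any minimizer $\mu_{\alpha,u}$ of $O^P_{\alpha,u}$ over $\R^d$ is called a \emph{spatial quantile of order $\alpha$ in direction $u$} for $P$.
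\end{definition}

The variable under the expectation is at most $\|\mu\|$ in absolute value, so that $M$ is finite for every $P$.

This note is concerned with \emph{extreme} quantiles, for which $\alpha\to1$. Girard and Stupfler \cite{GirStu2017} showed that $\|\mu_{\alpha,u}\|\to\infty$ and $\mu_{\alpha,u}/\|\mu_{\alpha,u}\|\to u$ when $P$ has no atoms and is not concentrated on a line. Paindaveine and Virta \cite{PaiVir2021} removed the first assumption and relaxed the second, thereby covering empirical measures. Extreme quantiles have since been studied for other loss functions by Konen and Paindaveine \cite{KonPai2022}. Shin and Oh \cite[Theorem~5.1]{ShiOh2025} obtained a version on Hadamard manifolds that allows for atoms. In $\R^d$, it requires a finite first moment, a fixed direction $u$, and a measure that is not concentrated on a line with that direction. Singha, Kratz and Vadlamani \cite{SinKraVad2026} gave moment-free upper and lower bounds on $\|\mu_{\alpha,u}\|$, the lower one for continuous distributions with full support.

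Our purpose is to give a much simpler proof of the result of \cite{PaiVir2021}. There, following \cite{GirStu2017}, divergence is deduced from the fact that the objective function has no minimizer when $\alpha=1$. This fact is obtained by computing the limit of that function along the ray with direction $u$. The limit may be finite or not, and three integrability cases have to be distinguished. The limiting direction is then derived from a uniform comparison of the objective function over two spherical caps, which needs a separate integral estimate.

We replace all of this by testing a quantile $\mu=\mu_{\alpha,u}$ against two points, $\mu+u$ and $0$. The inequalities $O^P_{\alpha,u}(\mu)\le O^P_{\alpha,u}(\mu+u)$ and $O^P_{\alpha,u}(\mu)\le O^P_{\alpha,u}(0)$ read
\begin{equation}
\label{step}
\alpha\le \E\big[\|\mu-Z+u\|-\|\mu-Z\|\big]
\end{equation}
and
\begin{equation}
\label{origin}
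M(\mu)\le\alpha u'\mu ,
\end{equation}
respectively. The integrand in \eqref{step} is continuous and takes its values in $[-1,1]$, which is why neither atoms nor moments play a role. If $\mu$ stayed bounded as $\alpha\to1$, then \eqref{step} would force almost sure equality in a triangle inequality. Once $\mu$ is known to diverge, \eqref{origin} gives its direction, because $M(\mu)\sim\|\mu\|$.

Several ingredients are borrowed. Arguing by contradiction along a convergent subsequence is as in \cite{GirStu2017} and \cite{PaiVir2021}. The equality case of the triangle inequality underlies the uniqueness proof of Milasevic and Ducharme \cite{MilDuc1987}, and the linear growth of $M$ is the classical route to existence; see Kemperman \cite{Kem1987}. Inequality \eqref{origin} is used in \cite[Theorem~3.1]{SinKraVad2026} to bound $\|\mu_{\alpha,u}\|$ from above. Finally, the choice of $\mu+u$ reflects the fact that, for $\alpha=1$, the vector $u$ is a direction of recession of the objective function in the sense of \cite[Section~8]{Roc1970}. Our contribution is the observation that \eqref{step} and \eqref{origin} suffice for the whole result. Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} the proofs, which rely on none of the results just cited.

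\section{Results}
\label{sec:results}

Theorems~\ref{ThExist}--\ref{ThDirection} below are Theorems~1--3 of \cite{PaiVir2021}, with the same assumptions and conclusions. A \emph{line with direction} $u\in\Sph$ is a set of the form $\{z_0+\lambda u:\lambda\in\R\}$, and $P$ is \emph{concentrated} on a set if it gives that set probability one. We begin with existence and uniqueness.

\begin{theorem}
\label{ThExist}
Consider a probability measure $P$ on $\R^d$, $\alpha\in[0,1)$ and $u\in\Sph$.
\begin{itemize}
\item[(i)] A quantile $\mu_{\alpha,u}$ exists.
\item[(ii)] It is unique unless $P$ is concentrated on a line.
\item[(iii)] For $\alpha>0$, it is unique unless $P$ is concentrated on a line with direction $u$.
\item[(iv)] If $P$ is concentrated on $\mathcal L=\{z_0+\lambda u:\lambda\in\R\}$, then every quantile $\mu_{\alpha,u}$ can be written as $z_0+\ell_\alpha u$, where $\ell_\alpha$ is a spatial quantile of order $\alpha$ in direction $1$ for the distribution $P_{z_0,u}$ of $u'(Z-z_0)$.
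\end{itemize}
\end{theorem}

The next two theorems form the main result. They apply to an arbitrary selection of quantiles, and their proofs do not use Theorem~\ref{ThExist}. The first one concerns the norm.

\begin{theorem}
\label{ThNorm}
Consider a probability measure $P$ on $\R^d$, a sequence $(\alpha_n)$ in $[0,1)$ with $\alpha_n\to1$, and a sequence $(u_n)$ in $\Sph$. Suppose that every accumulation point $u_*$ of $(u_n)$ satisfies the following condition:
\begin{equation}
\label{cond}
P\text{ is not concentrated on a line with direction }u_*,
\quad\text{or}\quad
\E\big[\|Z\|+u_*'Z\big]=\infty .
\end{equation}
Then $\|\mu_{\alpha_n,u_n}\|\to\infty$, however the quantiles $\mu_{\alpha_n,u_n}$ are chosen.
\end{theorem}

The second one concerns the direction.

\begin{theorem}
\label{ThDirection}
Consider a probability measure $P$ on $\R^d$, a sequence $(\alpha_n)$ in $[0,1)$ with $\alpha_n\to1$, and a sequence $(u_n)$ in $\Sph$ with $u_n\to u$. Suppose that \eqref{cond} holds for $u_*=u$. Then $\mu_{\alpha_n,u_n}/\|\mu_{\alpha_n,u_n}\|\to u$, however the quantiles $\mu_{\alpha_n,u_n}$ are chosen.
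\end{theorem}

Although they look unrelated, the two alternatives in \eqref{cond} serve one purpose in our proof: each prevents $P$ from being concentrated on a halfline pointing in direction $-u_*$. Such halflines are exactly the obstruction.

\begin{proposition}
\label{PropSharp}
For a probability measure $P$ on $\R^d$ and $u\in\Sph$, the following are equivalent.
\begin{itemize}
\item[(a)] There is no $z_0\in\R^d$ such that $P$ is concentrated on $\{z_0-\lambda u:\lambda\ge0\}$.
\item[(b)] Whenever $\alpha_n\to1$ in $[0,1)$ and $u_n\to u$ in $\Sph$, every sequence of quantiles satisfies $\|\mu_{\alpha_n,u_n}\|\to\infty$ and $\mu_{\alpha_n,u_n}/\|\mu_{\alpha_n,u_n}\|\to u$.
\end{itemize}
\end{proposition}

For example, if $Z=\Lambda u$ with $\Lambda$ standard normal, then (a) holds even though \eqref{cond} fails for $u_*=u$.

\section{Proofs}
\label{sec:proofs}

Recall that $\|x+y\|=\|x\|+\|y\|$ if and only if $x$ and $y$ are nonnegative multiples of the same unit vector. We need one standard lemma, for Theorem~\ref{ThExist}(i) and Theorem~\ref{ThDirection}.

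\begin{lemma}
\label{LemGrowth}
If $\|\mu_n\|\to\infty$, then $M(\mu_n)/\|\mu_n\|\to1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemGrowth}]
By the triangle inequality, $(\|Z-\mu_n\|-\|Z\|)/\|\mu_n\|$ lies in $[-1,1]$ and is at least $1-2\|Z\|/\|\mu_n\|$. It therefore tends to $1$ pointwise, and bounded convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThExist}]
Write $O:=O^P_{\alpha,u}$.

(i) The function $O$ is Lipschitz. Since $O(\mu)\ge M(\mu)-\alpha\|\mu\|$ and $\alpha<1$, Lemma~\ref{LemGrowth} shows that $O(\mu)\to\infty$ as $\|\mu\|\to\infty$. Hence $O$ attains its infimum.

(ii)--(iii) Suppose that there are two distinct quantiles, and write them as $m\pm hv$, with $h>0$ and $v\in\Sph$. Then
\[
0\ge O(m+hv)+O(m-hv)-2O(m)
=\E\big[\|m-Z+hv\|+\|m-Z-hv\|-2\|m-Z\|\big].
\]
The integrand is nonnegative by the triangle inequality. So it vanishes almost surely, and $m$ is a quantile too. By the equality case, $m-Z+hv$ and $m-Z-hv$ are almost surely nonnegative multiples of one unit vector, which is $\pm v$ because their difference is $2hv$. Thus $m-Z=\Lambda v$ with $|\Lambda|\ge h$, almost surely. In particular, $P$ is concentrated on a line with direction $v$, and (ii) follows.

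Now let $y:=\alpha h\{u-(u'v)v\}$, so that $v'y=0$ and $\alpha u'y=\|y\|^2/h$. Since $m$ is a quantile,
\[
0\le O(m+y)-O(m)
=\E\Big[\sqrt{\Lambda^2+\|y\|^2}-|\Lambda|\Big]-\frac{\|y\|^2}{h}
\le\frac{\|y\|^2}{2h}-\frac{\|y\|^2}{h}.
\]
Hence $y=0$. For $\alpha>0$, this means that $v=\pm u$, and (iii) follows.

(iv) Let $\mu\notin\mathcal L$, with orthogonal projection $\mu_{\mathcal L}$ onto $\mathcal L$. We have $u'\mu_{\mathcal L}=u'\mu$ and $\|z-\mu_{\mathcal L}\|<\|z-\mu\|$ for all $z\in\mathcal L$, whence $O(\mu_{\mathcal L})<O(\mu)$. All quantiles therefore lie on $\mathcal L$. With $T:=u'(Z-z_0)$, the claim now follows from
\[
O(z_0+\ell u)-O(z_0)=\E\big[|T-\ell|-|T|\big]-\alpha\ell=O^{P_{z_0,u}}_{\alpha,1}(\ell),
\qquad \ell\in\R. \qedhere
\]
\end{proof}

We turn to the main result, and abbreviate $\mu_n:=\mu_{\alpha_n,u_n}$.

\begin{proof}[Proof of Theorem~\ref{ThNorm}]
If $\|\mu_n\|\not\to\infty$, then $(\mu_n,u_n)$ converges along a subsequence to some $(\mu_*,u_*)\in\R^d\times\Sph$. Comparing $\mu_n$ with $\mu_n+u_n$, as in \eqref{step}, gives
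\[
\alpha_n\le\E\big[\|\mu_n-Z+u_n\|-\|\mu_n-Z\|\big].
\]
The integrand lies in $[-1,1]$, so bounded convergence along the subsequence yields
\[
1\le\E\big[\|\mu_*-Z+u_*\|-\|\mu_*-Z\|\big].
\]
The triangle inequality $\|\mu_*-Z+u_*\|\le\|\mu_*-Z\|+1$ is thus almost surely an equality, that is,
\begin{equation}
\label{halfline}
Z=\mu_*-\Lambda u_*\quad\text{with }\Lambda\ge0,\quad\text{almost surely.}
\end{equation}
Then $P$ is concentrated on a line with direction $u_*$, and, almost surely,
\[
\|Z\|+u_*'Z\le(\|\mu_*\|+\Lambda)+(u_*'\mu_*-\Lambda)\le2\|\mu_*\| .
\]
Both alternatives in \eqref{cond} fail at the accumulation point $u_*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThDirection}]
By Theorem~\ref{ThNorm}, $\|\mu_n\|\to\infty$. Comparing $\mu_n$ with the origin, as in \eqref{origin}, gives $M(\mu_n)\le\alpha_nu_n'\mu_n$. For $n$ so large that $\mu_n\ne0$, we obtain
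\[
\bigg\|\frac{\mu_n}{\|\mu_n\|}-\alpha_nu_n\bigg\|^2
=1+\alpha_n^2-\frac{2\alpha_nu_n'\mu_n}{\|\mu_n\|}
\le2-\frac{2M(\mu_n)}{\|\mu_n\|}.
\]
The right-hand side tends to $0$ by Lemma~\ref{LemGrowth}, and $\alpha_nu_n\to u$.
\end{proof}

It remains to check that the halfline condition is necessary and sufficient.

\begin{proof}[Proof of Proposition~\ref{PropSharp}]
Assume (a). Then \eqref{halfline} is impossible for $u_*=u$, so the proof of Theorem~\ref{ThNorm} gives $\|\mu_n\|\to\infty$. The proof of Theorem~\ref{ThDirection} uses \eqref{cond} only through this divergence, and (b) follows.

Assume now that $P$ is concentrated on $\{z_0-\lambda u:\lambda\ge0\}$, so that $T:=u'(Z-z_0)\le0$ almost surely. By Theorem~\ref{ThExist}(iv), $\mu_{\alpha,u}=z_0+\ell_\alpha u$, where $\ell_\alpha$ minimizes $\ell\mapsto\E[|T-\ell|-|T|]-\alpha\ell$. The signs of the one-sided derivatives at $\ell_\alpha$ give the usual inequalities for a univariate quantile,
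\[
P[T<\ell_\alpha]\le\frac{1+\alpha}{2}\le P[T\le\ell_\alpha].
\]
As $(1+\alpha)/2\in[1/2,1)$, the number $\ell_\alpha$ lies between the smallest median of $T$ and $0$. The quantiles $\mu_{\alpha,u}$, $\alpha\in[0,1)$, thus form a bounded set, and (b) fails for the constant sequence $u_n=u$.
\end{proof}

\end{document}
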